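\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Determinant Bounds for $k$-Locally Positive Semidefinite Matrices:\\ Exact Constants and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real symmetric $n\times n$ matrix is $k$-locally positive semidefinite if its principal submatrices of order $k$ are positive semidefinite. Fallat, Mondal and Sendov found the best Hadamard-type lower bound on the determinant of such a matrix when $k=n-1$. We find it for all $2n/3\le k<n$:
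\[
\det(A)\ge-\frac{n-k}{k-1}\left(\frac{k}{k-1}\right)^{n-1}a_{11}\cdots a_{nn},
\]
and we identify the extremal matrices. We also determine exactly how small $k/n$ can be if the constant is to remain independent of the dimension. Such a constant exists on the range $k\ge\kappa n$ if and only if $\kappa\ge\kappa_*$, where $\kappa_*\approx0.299$ is given by a Gaussian integral. Below this threshold, the logarithm of the best constant has order $n\log(n/k)$.
\end{abstract}

\noindent AMS-MSC: 15A15, 15A18; 15B48, 60E15

\section{Introduction}

A large semidefinite program can be made cheaper by requiring only the principal submatrices of some fixed order to be positive semidefinite (PSD). With $\mathcal S^n$ denoting the real symmetric $n\times n$ matrices, this replaces the PSD cone by the cone of $k$-locally PSD matrices
\[
S^+_{n,k}:=\{A\in\mathcal S^n\mid \text{each principal submatrix of $A$ of order $k$ is PSD}\}.
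\]
We assume throughout that $2\le k<n$. A basic member of this cone that is not PSD is
\[
G(n,k):=\frac{1}{k-1}(kI-J),
\]
where $J$ is the all-ones matrix. It has unit diagonal, and its determinant is $-c_{n,k}$, where
\[
c_{n,k}:=\frac{n-k}{k-1}\left(\frac{k}{k-1}\right)^{n-1}.
\]

The loss caused by the relaxation has been measured in several ways. The distance to the PSD cone is estimated in \cite{BDMS,SP}. In \cite{BDSS} it is shown that, for a given trace, a multiple of $G(n,k)$ minimizes the least eigenvalue. The recent papers \cite{A1,A2} study the set of possible spectra, and \cite{A1} describes it for $(n,k)=(4,2)$ by means of an upper bound on the determinant.

Our starting point is Hadamard's inequality, by which $0\le\det(A)\le a_{11}\cdots a_{nn}$ for PSD matrices. Let $K_{n,k}$ be the least constant such that
\[
\det(A)\ge-K_{n,k}\,a_{11}\cdots a_{nn}\qquad\text{for all }A\in S^+_{n,k}.
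\]
The main theorem of Fallat, Mondal and Sendov \cite[Theorem 1.1]{FMS} says that $K_{n,n-1}=c_{n,n-1}$. In their setting there is only one negative eigenvalue. In general there may be $n-k$ of them \cite{JMPP}, and we ask when additional negative eigenvalues can produce a larger determinant. Our first result shows that they cannot when $k\ge2n/3$.

\begin{thm}[Extended Hadamard's inequality]\label{thm:exact}
Let $2n/3\le k<n$. Then $K_{n,k}=c_{n,k}$. More precisely, if $A\in S^+_{n,k}$ is not PSD, then
\begin{equation}\label{eq:main}
|\det(A)|\le\frac{n-k}{k-1}\left(\frac{k}{k-1}\right)^{n-1}a_{11}\cdots a_{nn}.
\end{equation}
When the diagonal is positive, equality holds if and only if $A=DG(n,k)D$ for an invertible diagonal matrix $D$.
\end{thm}

The other two results involve a constant that we now define. Let $\omega=0.27846\ldots$ be the zero of the increasing concave function
\[
h(t):=\log t+t+1,\qquad t>0.
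\]
Let $\xi$ be a standard normal variable. For $0\le p<1$, define $\theta(p)\in(0,\infty]$ and $\phi(p)$ by
\[
\PP(|\xi|>\theta(p))=p,\qquad \phi(p):=\E\big[\xi^2\,1_{\{|\xi|>\theta(p)\}}\big].
\]
The function $\phi$ increases from $0$ to $1$, with $\phi'=\theta^2$. Let $\kappa_*$ be the solution of
\[
\phi(\kappa_*)=\frac1{1+\omega}.
\]
Numerically, $\theta(\kappa_*)\approx1.0387$ and $\kappa_*\approx0.2990$.

\begin{thm}[Dimension-free bound]\label{thm:free}
There is an absolute constant $C$ such that, if $k\ge\kappa_*n$ and $A\in S^+_{n,k}$, then
\[
|\det(A)|\le C\,a_{11}\cdots a_{nn}.
\]
\end{thm}

\begin{thm}[Sharpness of the threshold]\label{thm:below}
For each $0<\kappa<\kappa_*$ there is $c>0$ such that, for all large $n$ and all $2\le k\le\kappa n$,
\[
\left(\frac nk\right)^{cn}\le K_{n,k}\le\left(\frac n{k-1}\right)^{n/2}.
\]
\end{thm}

Thus $K_{n,k}$ is bounded on the range $k\ge\kappa n$ exactly when $\kappa\ge\kappa_*$. We do not determine its exact value for $k<2n/3$, and we do not claim that $2/3$ is the best fraction in Theorem~\ref{thm:exact}.

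For $k\ge n/(1+\omega)\approx0.782n$, Theorem~\ref{thm:exact} follows readily from the eigenvalue bound of \cite{BDSS} and the arithmetic--geometric mean argument of \cite{FMS}. For smaller $k$ the negative eigenvalues have to be controlled together. We do this by testing $A$ on random sparse vectors built from its negative eigenspace. Section~\ref{sec:exact} uses the priority sampling of Duffield, Lund and Thorup \cite{DLT}. Section~\ref{sec:free} truncates a random projection and separates the linear part of the truncation from the remainder, an idea familiar from Rietz's proof of Grothendieck's inequality \cite{Rietz}.

\section{Notation and Preliminaries}

We write $A[\alpha]$ for the principal submatrix indexed by $\alpha$, and $t_+:=\max(t,0)$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

If $A\in S^+_{n,k}$ has a zero diagonal entry, then the corresponding row vanishes. Otherwise, a diagonal congruence gives $A$ a unit diagonal while preserving the cone, the inertia and the ratio $\det(A)/(a_{11}\cdots a_{nn})$. To bound this ratio it therefore suffices to consider nonsingular matrices with unit diagonal.

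Put $\psi(q):=q-\log(1+q)$ for $q>-1$. This is positive except at $q=0$. If a nonsingular $A\in\mathcal S^n$ has negative eigenvalues $-t_j$ and positive eigenvalues $1+q_l$, then summing $\log|\lambda|+1-\lambda$ over the spectrum gives
\begin{equation}\label{eq:logdet}
\log|\det(A)|+n-\tr(A)=\sum_j h(t_j)-\sum_l\psi(q_l).
\end{equation}
Only eigenvalues below $-\omega$ contribute positively to the right side.

The next lemma is the unit-diagonal case of \cite[Corollary 1]{BDSS}.

\begin{lem}\label{lem:sparse}
Let $A\in S^+_{n,k}$ have unit diagonal. If $x\in\R^n$ has at most $s\le n$ nonzero entries, then
\[
x^TAx\ge-\frac{(s-k)_+}{k-1}\|x\|^2.
\]
\end{lem}

\begin{proof}
Only $s>k$ needs proof. Restrict $x$ to each $k$-subset of an $s$-set containing its support, and average the values of the quadratic form. This gives
\[
\frac ks\|x\|^2+\frac{k(k-1)}{s(s-1)}\big(x^TAx-\|x\|^2\big)\ge0.\qedhere
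\]
\end{proof}

\section{Extended Hadamard's Inequality for $k\ge 2n/3$}\label{sec:exact}

We first improve Lemma~\ref{lem:sparse} for vectors with many small entries, and then show that subspaces of dimension two or three contain such vectors. For $g\in\R^n$ and $\tau\ge0$, let
\[
M_g(\tau):=\Big(\frac1n\sum_{i=1}^n(\tau-|g_i|)_+^2\Big)^{1/2}.
\]

The sampling scheme in the next proof, and the vanishing of its covariances, come from \cite{DLT}. A related estimate of its variance is due to Szegedy \cite{Sz}.

\begin{lem}\label{lem:priority}
Let $A\in S^+_{n,k}$ have unit diagonal, let $g\in\R^n$ have no zero entry, and let $B$ have the beta distribution with parameters $k$ and $n-k$. Then
\[
-\frac1n\,g^TAg\le\E\max_{\tau\ge0}\big[(1-B)\tau^2-M_g(\tau)^2\big].
\]
\end{lem}

\begin{proof}
Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and put $T_i:=|g_i|/U_i$. Let $\alpha$ index the $k$ largest $T_i$, and let $T$ be the $(k+1)$st largest. Define
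\[
x_i:=\operatorname{sgn}(g_i)\max(|g_i|,T)\,1_{\{i\in\alpha\}}.
\]

For $i\ne j$, condition on the other $n-2$ variables, and let $T'$ be the $(k-1)$st largest of them. Both $i$ and $j$ lie in $\alpha$ exactly when $T_i,T_j>T'$, and then $T=T'$. Since $\PP(T_i>\tau)=|g_i|/\max(|g_i|,\tau)$, we get $\E x_ix_j=g_ig_j$.

Similarly, if $T^{(i)}$ is the $k$th largest of the $T_j$ with $j\ne i$, then $\E x_i^2=|g_i|\,\E\max(|g_i|,T^{(i)})$. The density of $T_i$ is $|g_i|\tau^{-2}$ on $(|g_i|,\infty)$, so
\[
\E x_i^2-g_i^2=|g_i|\int_{|g_i|}^\infty\PP(T^{(i)}>\tau)\,d\tau=\E\big[T_i^2\,1_{\{i\notin\alpha\}}\big].
\]
The integral converges because the integrand is $O(\tau^{-k})$. As $x$ has $k$ nonzero entries, $\E\,x^TAx\ge0$. Hence
\[
-g^TAg\le\E\sum_{i\notin\alpha}T_i^2=\int_0^\infty2\tau\,\E(X_\tau-k)_+\,d\tau,
\qquad X_\tau:=|\{i:T_i>\tau\}|.
\]

The variable $X_\tau$ is a sum of $n$ independent Bernoulli variables whose average success probability is $p(\tau):=\frac1n\sum_i\min(1,|g_i|/\tau)$. By a theorem of Hoeffding \cite{Hoe}, the expectation of a convex function of such a sum is at most its expectation under the binomial law $\mathrm{Bin}(n,p(\tau))$. Moreover,
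\[
\E(\mathrm{Bin}(n,p)-k)_+=n\,\E(p-B)_+,
\]
since both sides vanish at $p=0$ and have derivative $n\PP(\mathrm{Bin}(n-1,p)\ge k)=n\PP(B\le p)$. Because $p(\cdot)$ is nonincreasing, it follows that
\[
-\frac1n\,g^TAg\le\E\int_0^\infty2s\,(p(s)-B)_+\,ds=\E\max_{\tau\ge0}\int_0^\tau2s\,(p(s)-B)\,ds.
\]
The identity $\int_0^\tau2s(1-p(s))\,ds=M_g(\tau)^2$ finishes the proof.
\end{proof}

For the rest of this section, put $d:=n-k$ and $\delta:=d/k$. For $\|g\|^2=n$, write
\[
s(g):=-\frac{k-1}{kn}\,g^TAg,\qquad \mu(g):=M_g(\sqrt2)^2.
\]

\begin{lem}\label{lem:numbers}
Let $d\ge3$ and $k\ge2d$, let $A\in S^+_{n,k}$ have unit diagonal, and let $\|g\|^2=n$.
\begin{enumerate}
\item[(i)] If $\mu(g)>0.54$, then $s(g)\le0.54\,\delta$.
\item[(ii)] If $\mu(g)>0.36$, then $s(g)\le0.75\,\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose $\mu(g)>\mu_0$, where $\mu_0\in\{0.54,0.36\}$. By continuity we may assume that $g$ has no zero entry. Set
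\[
b:=\sqrt2-\sqrt{\mu_0},\qquad \ell:=\frac{3-\mu_0}{2\sqrt2}<1.
\]
The function $M_g$ is $1$-Lipschitz, so $M_g(\tau)\ge(\tau-b)_+$ for $\tau\le\sqrt2$.

To treat larger $\tau$, let $\bar g$ be the mean of the $|g_i|$. From $\mu_0\le\frac1n\sum_i(\sqrt2-|g_i|)^2=3-2\sqrt2\,\bar g$ we get $\bar g\le\ell$. The derivative of $M_g^2$ is therefore at least $2(\tau-\ell)$. Integrating from $\sqrt2$ gives $M_g(\tau)^2\ge\tau^2-2\ell\tau+1$ for $\tau\ge\sqrt2$. These two bounds yield
\[
\max_{\tau\ge0}\big[(1-B)\tau^2-M_g(\tau)^2\big]\le\max\Big\{b^2\Big(\frac1B-1\Big),\ \frac{\ell^2}B-1\Big\}.
\]

Put $Z:=\frac{k-1}d(1/B-1)$. The moments of the beta distribution give
\[
\E Z=1,\qquad \E Z^2=\frac{(d+1)(k-1)}{d(k-2)}\le\frac43\cdot\frac54,
\]
so $\Var Z\le2/3$. Also $(k-1)/d\ge5/3$. Lemma~\ref{lem:priority} now shows that
\[
\frac{s(g)}\delta\le\E\max\Big\{b^2Z,\ \ell^2Z-\frac53(1-\ell^2)\Big\}.
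\]
Let $r:=(8\ell^2-5)/3$, the mean of the second expression. Using $2\max(y,z)=y+z+|y-z|$ and the Cauchy--Schwarz inequality, we obtain
\[
\frac{s(g)}\delta\le\Theta:=\frac12\left(b^2+r+\sqrt{(b^2-r)^2+\tfrac23(\ell^2-b^2)^2}\right).
\]
The values in the two cases are
\[
\begin{array}{c|cccc}
\mu_0&b^2&\ell^2&r&\Theta\\ \hline
0.54&0.4615\ldots&0.75645&0.3505\ldots&0.5386\ldots\\
0.36&0.6629\ldots&0.87120&0.6565\ldots&0.7448\ldots
\end{array}
\]
and both claims follow.
\end{proof}

\begin{lem}\label{lem:average}
Let $g$ be uniform on the sphere of radius $\sqrt n$ in an $r$-dimensional subspace of $\R^n$. Then $\E\mu(g)>0.45$ if $r=2$, and $\E\mu(g)>0.54$ if $r=3$.
\end{lem}

\begin{proof}
Let $P$ be the orthogonal projection onto the subspace, and let $z$ be one coordinate of a uniform unit vector in $\R^r$. Then $g_i$ is distributed as $\sqrt{nP_{ii}}\,z$, and the numbers $nP_{ii}$ have mean $r$. Since $w\mapsto(\sqrt2-\sqrt w\,|z|)_+^2$ is convex,
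\[
\E\mu(g)\ge\E(\sqrt2-\sqrt r\,|z|)_+^2.
\]
For $r=2$, $z$ is the cosine of a uniform angle, and the right side is $3-8/\pi=0.4535\ldots$. For $r=3$, $z$ is uniform on $[-1,1]$, and the right side is $(2/3)^{3/2}=0.5443\ldots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume that $A$ is nonsingular with unit diagonal. Note that $\delta\le1/2$.

{\it Step 1: reduction to two negative eigenvalues.} Let $\widetilde A:=\frac{k-1}kA$ have negative eigenvalues $-s_1\le\dots\le-s_m$, where $m\ge1$. We have $\tr(\widetilde A)=n-1-\delta$ and $c_{n,k}=\delta\,(k/(k-1))^n$. Applying \eqref{eq:logdet} to $\widetilde A$ gives
\begin{equation}\label{eq:reduce}
\log\frac{|\det(A)|}{c_{n,k}}\le\sum_{j=1}^mh(s_j)-h(\delta),
\end{equation}
with equality only if all positive eigenvalues of $\widetilde A$ equal $1$. By Lemma~\ref{lem:sparse}, $s_1\le\delta$. This proves \eqref{eq:main} if $m=1$, and proves it strictly if $m\ge2$ and $s_2<\omega$.

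{\it Step 2: the case $s_2\ge\omega$.} Choose orthonormal eigenvectors for the $-s_j$, and let $V$ be the span of the first two. Some nonzero vector in $V$ has a zero entry, so Lemma~\ref{lem:sparse} gives $s_2\le(d-1)/k\le(d-1)/(2d)$. As $\omega>1/4$, this forces $d\ge3$, and Lemma~\ref{lem:numbers} applies.

If $m\ge3$, Lemma~\ref{lem:average} provides $g$ in the span of the first three eigenvectors with $\mu(g)>0.54$. Then $s_3\le s(g)\le0.27<\omega$. Hence $h(s_j)<0$ for all $j\ge3$.

On the circle of radius $\sqrt n$ in $V$ we have $s(g)\ge\omega>0.54\,\delta$, so $\mu(g)\le0.54$. On at least half of this circle, $s(g)\ge(s_1+s_2)/2$. If the latter number exceeded $3\delta/4$, then $\mu(g)\le0.36$ on that half. The mean of $\mu$ would be at most $0.45$, contrary to Lemma~\ref{lem:average}. Thus $(s_1+s_2)/2\le3\delta/4$. By concavity, the right side of \eqref{eq:reduce} is at most
\[
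2h(3\delta/4)-h(\delta)=\log\frac{9\delta}{16}+\frac\delta2+1\le\log\frac9{32}+\frac54<0.
\]

{\it Step 3: equality.} By the first two steps, equality requires $\widetilde A=I-\frac nkuu^T$ for a unit vector $u$. The diagonal entries of $\widetilde A$ equal $1-1/k$, so $u_i^2=1/n$ for all $i$. Therefore $A=DG(n,k)D$ with $D=\sqrt n\,\diag(u)$. Conversely, every matrix diagonally congruent to $G(n,k)$ gives equality.
\end{proof}

Some lower bound on $k/n$ is needed in \eqref{eq:main}, even within the range of Theorem~\ref{thm:free}.

\begin{ex}
Let $n>3k$, and split the indices into classes of sizes $k$, $k$ and $n-2k$. Let $A$ have unit diagonal, with off-diagonal entries $-1/(k-1)$ within classes and $1/(k-1)$ between classes. Its principal submatrices of order $k$ are diagonally dominant, so $A\in S^+_{n,k}$. Vectors summing to zero on each class have eigenvalue $k/(k-1)$. Restricting to the vectors constant on each class gives, with $y:=n/k-2>1$,
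\[
\det(A)=\Big(\frac k{k-1}\Big)^n\det\begin{pmatrix}0&1&y\\1&0&y\\1&1&1-y\end{pmatrix}
=\frac{3y-1}{y+1}\,c_{n,k}>c_{n,k}>1.
\]
By Hadamard's inequality, $A$ is not PSD. Hence the two-sided bound \eqref{eq:main} fails whenever $k<n/3$.
\end{ex}

The product of the diagonal entries cannot be replaced by a product of complementary minors.

\begin{ex}
Take $A=G(n,k)$ and $|\alpha|=k$. Then $\det(A[\alpha])=0$ and $\det(A)<0$, so the bound $\det(A)\ge-C\det(A[\alpha])\det(A[\alpha^c])$ fails for every $C$. For $k=n-1$, this shows that the Fischer- and Koteljanskii-type bounds in \cite[Theorems 1.2 and 1.3]{FMS} do not hold as stated. The orthogonal change of basis used there need not preserve $S^+_{n,n-1}$. The Hadamard-type bound of \cite{FMS} is unaffected.
\end{ex}

\section{A Dimension-Free Bound for $k\ge\kappa_*n$}\label{sec:free}

In this section $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. We put $\nu:=1+\omega$.

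\subsection{The structure of a maximizer}

Let $k\ge\kappa_*n$. The matrices in $S^+_{n,k}$ with unit diagonal form a compact set containing $I$. Fix a matrix $A$ that maximizes $|\det|$ on this set. In particular, $A$ is nonsingular.

\begin{lem}\label{lem:max}
Every positive eigenvalue $\lambda$ of $A$ is at least $1$.
\end{lem}

\begin{proof}
Let $y$ be a unit eigenvector for $\lambda$, and let $t>0$. The matrix $A+tyy^T$ lies in $S^+_{n,k}$ and has trace $n+t$, so the product of its diagonal entries is at most $(1+t/n)^n$. Its determinant is $(1+t/\lambda)\det(A)$. Maximality gives $1+t/\lambda\le(1+t/n)^n$. Now let $t\to0$.
\end{proof}

Let $-t_1,\dots,-t_m$ be the negative eigenvalues of $A$. By Lemma~\ref{lem:sparse},
\[
1<\nu_j:=1+t_j\le\frac{n-1}{k-1}\le\frac2{\kappa_*}<7.
\]
If $m<16$, then \eqref{eq:logdet} gives $\log|\det(A)|\le15h(6)$, which suffices for Theorem~\ref{thm:free}. So assume $m\ge16$.

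By Lemma~\ref{lem:max}, the spectral decomposition has the form
\[
A=I-N+Q,\qquad N,Q\succeq0,\qquad NQ=0,
\]
where the nonzero eigenvalues of $N$ are $\nu_1,\dots,\nu_m$. Since $A$ has unit diagonal, $N_{ii}=Q_{ii}=:\sigma_i^2$, with $\sigma_i\ge0$. Factoring $N$, we obtain unit vectors $u_i\in\R^m$ such that
\[
N_{ij}=\sigma_i\sigma_j\rho_{ij},\qquad\rho_{ij}:=u_i^Tu_j,\qquad
\Lambda:=\sum_i\sigma_i^2u_iu_i^T=\diag(\nu_1,\dots,\nu_m).
\]
For any real numbers $y_i$, the inequality $2y_iy_j\sigma_i\sigma_j\le y_i^2\sigma_j^2+y_j^2\sigma_i^2$ gives
\begin{equation}\label{eq:schur}
\sum_{i,j}y_iy_j\sigma_i\sigma_j\rho_{ij}^2\le\sum_iy_i^2\,u_i^T\Lambda u_i.
\end{equation}

Let $q_l$ be the eigenvalues of $Q$, and put
\[
\cE_1:=\sum_{j=1}^m(\nu_j-\nu)^2,\qquad\cE_2:=\sum_l\psi(q_l).
\]
The tangent line to $h$ at $\omega$ gives $h(t_j)\le\frac\nu\omega(\nu_j-\nu)$. Together with \eqref{eq:logdet} and $1/\omega>3$, this yields
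\begin{equation}\label{eq:tangent}
\frac1\omega\sum_{j=1}^m\nu_j(\nu_j-\nu)\ge\log|\det(A)|+3\cE_1+\cE_2.
\end{equation}

The next lemma will control the nonlinear part of our test vector. It is essential that its coefficients of $\cE_1$ and $\cE_2$ are smaller than those in \eqref{eq:tangent}.

\begin{lem}\label{lem:cubic}
If $0\le\beta_{ij}\le21/20$ for all $i,j$, then
\[
\sum_{i,j}\beta_{ij}(Q_{ij}-N_{ij})\sigma_i\sigma_j\rho_{ij}^3
\le\frac12\cE_1+\frac{77}{80}\cE_2-\frac1{36}\sum_{i,j}\beta_{ij}\sigma_i^2\sigma_j^2\rho_{ij}^4.
\]
\end{lem}

\begin{proof}
Write $Q=Q'+Q''$, where $Q'$ is obtained by replacing each eigenvalue $q_l$ by $\min(q_l,8/3)$. Both summands are PSD. Put $y_i:=(Q''_{ii})^{1/2}\le\sigma_i$.

Fix $i,j$, and abbreviate $\sigma=\sigma_i\sigma_j$ and $\rho=\rho_{ij}$. We have $|Q_{ij}|\le\sigma$ and $|Q_{ij}|\le|Q'_{ij}|+y_iy_j$. The inequalities $|\rho|^3\le\frac13\rho^2+\frac34\rho^4$ and $\frac13ab\le\frac18a^2+\frac29b^2$ give
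\[
Q_{ij}\sigma\rho^3\le\frac13\big(|Q'_{ij}|+y_iy_j\big)\sigma\rho^2+\frac34\sigma^2\rho^4
\le\frac18(Q'_{ij})^2+\frac13y_iy_j\sigma\rho^2+\frac{35}{36}\sigma^2\rho^4.
\]
Since $N_{ij}\sigma\rho^3=\sigma^2\rho^4$, it suffices to prove
\begin{equation}\label{eq:enough}
\frac18\|Q'\|_F^2+\frac13\sum_{i,j}y_iy_j\sigma_i\sigma_j\rho_{ij}^2\le\frac38\cE_1+\frac{11}{12}\cE_2
\end{equation}
and multiply by $21/20$.

By \eqref{eq:schur}, $\Lambda\preceq2I+(\Lambda-2I)_+$ and $y_i\le\sigma_i$,
\[
\sum_{i,j}y_iy_j\sigma_i\sigma_j\rho_{ij}^2\le2\tr(Q'')+\sum_j\nu_j(\nu_j-2)_+\le2\tr(Q'')+\frac98\cE_1.
\]
The last step uses $\nu<4/3$ and the identity $\frac98(z-\frac43)^2-z(z-2)=\frac18(z-4)^2$. Finally,
\[
\frac18\|Q'\|_F^2+\frac23\tr(Q'')=\sum_l\int_0^{q_l}\min\Big(\frac z4,\frac23\Big)dz
\le\frac{11}{12}\sum_l\int_0^{q_l}\frac z{1+z}\,dz=\frac{11}{12}\cE_2.
\]
This proves \eqref{eq:enough}.
\end{proof}

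\subsection{Correlations on the sphere}

Let $\hat f(l)$, $l\ge0$, denote the coefficients of a function $f$ in the Hermite polynomials that are orthonormal for the standard normal law. For jointly Gaussian standard normal variables $\xi,\xi'$ with correlation $\rho$, Mehler's formula states that
\[
\E f(\xi)g(\xi')=F_\infty(\rho):=\sum_{l\ge0}\hat f(l)\hat g(l)\rho^l.
\]
We need a version on the sphere. Fixing the length of the random vector reduces the fluctuations of the support size enough to reach the endpoint $\kappa_*$.

\begin{lem}\label{lem:sphere}
Let $\gamma$ be uniform on the sphere of radius $\sqrt m$ in $\R^m$, where $m\ge16$. Let $u,u'$ be unit vectors with $u^Tu'=\rho$, and let $f,g$ be measurable with $|f(z)|,|g(z)|\le1+|z|$.
\begin{enumerate}
\item[(i)] We have $\E f(u^T\gamma)g(u'^T\gamma)=F_\infty(\rho)+O(1/m)$. If $f,g$ are odd, the error is $O(|\rho|/m)$.
\item[(ii)] If $f,g$ are even, the covariance of $f(u^T\gamma)$ and $g(u'^T\gamma)$ is
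\[
\hat f(2)\hat g(2)(\rho^2-1/m)+O(\rho^4+m^{-2}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Denote the expectation in (i) by $F_m(\rho)$. The projection of $\gamma$ onto a plane has density $R_m(\|w\|^2)/(2\pi)$, where
\[
R_m(s):=(1-2/m)(1-s/m)_+^{m/2-2}.
\]
The Gaussian density corresponds to $R_\infty(s):=e^{-s/2}$. For $j=0,1,2$, the derivatives satisfy
\begin{equation}\label{eq:density}
|R_m^{(j)}(s)-R_\infty^{(j)}(s)|\le\frac Cm(1+s^2)e^{-s/4},\qquad s\ge0.
\end{equation}
Indeed, $R_m^{(j)}(s)=(-\frac12)^j(1+O(1/m))(1-s/m)_+^{m/2-2-j}$, and the last factor is at most $e^{-s/4}$. For $s\le m/2$ its logarithm is $-s/2+O((s+s^2)/m)$, which gives \eqref{eq:density}. For $s>m/2$, use $e^{-s/4}\le(2s/m)e^{-s/4}$.

Integrating \eqref{eq:density} over a plane containing $u,u'$ gives $F_m-F_\infty=O(1/m)$ on $[-1,1]$. For $|\rho|\le1/2$, the pair $(u^T\gamma,u'^T\gamma)$ has density
\[
\frac1{2\pi\sqrt{1-\rho^2}}\,R_m\Big(\frac{y^2+z^2-2\rho yz}{1-\rho^2}\Big).
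\]
The argument of $R_m$ is at least $\frac23(y^2+z^2)$. This argument and its first two derivatives in $\rho$ are $O(y^2+z^2)$. Differentiating under the integral and using \eqref{eq:density}, we find that the first two derivatives of $F_m-F_\infty$ are $O(1/m)$ on $[-\frac12,\frac12]$.

If $f,g$ are odd, so is $F_m-F_\infty$, and (i) follows. If they are even, so is $F_m-F_\infty$, and
\[
F_m(\rho)-F_m(0)=F_\infty(\rho)-F_\infty(0)+O(\rho^2/m)=\hat f(2)\hat g(2)\rho^2+O(\rho^4+m^{-2}).
\]
Average this identity over a uniform unit vector $u'$. Then $\rho^2$ has mean $1/m$, $\rho^4$ has mean at most $3/m^2$, and $F_m(\rho)$ has mean $\E f(u^T\gamma)\,\E g(u^T\gamma)$. Subtracting the averaged identity from the original one gives (ii).
\end{proof}

\subsection{Proof of the dimension-free bound}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
It suffices to bound $|\det(A)|$ for the maximizer above. We construct a random vector $x$ with about $k$ nonzero entries or fewer, and estimate $\E\,x^TAx$ from both sides. The construction involves a small absolute constant $\varepsilon\in(0,1)$, which will be fixed by the end of Step 2. Until then, no other constant depends on $\varepsilon$.

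{\it Step 1: the test vector.} Put $a:=\tr(N)/n$ and $w_i:=\sigma_i^2/a$. Thus $m/n\le a\le7m/n$ and $\sum_iw_i=n$. Let $L:=\{i:w_i<\varepsilon\}$, let $H$ be its complement, and set
\[
W:=\sum_{i\in H}\frac{(w_i-1)^2}{w_i},\qquad
\zeta:=\frac{\varepsilon^2W+\sqrt\varepsilon\,|L|}n,\qquad
\eta_i:=\begin{cases}-\kappa_*,&i\in L,\\ \varepsilon^2(1-1/w_i)+\zeta,&i\in H.\end{cases}
\]
Since $W\le n+n/\varepsilon$, we have $\zeta\le3\sqrt\varepsilon$, and $|\eta_i|\le4\sqrt\varepsilon$ for $i\in H$. Note that
\[
0\le\sum_{i\in H}(w_i-1)=\sum_{i\in L}(1-w_i)\le|L|,\qquad 1-\frac1w=(w-1)-\frac{(w-1)^2}w.
\]
For small $\varepsilon$ it follows that
\begin{equation}\label{eq:eta}
\begin{aligned}
\sum_i\eta_i&\le(-\kappa_*+\varepsilon^2+\sqrt\varepsilon)|L|\le0,\\
\sum_i\eta_iw_i&\ge-\varepsilon|L|+(1-\varepsilon)\zeta n\ge\zeta n/2,\\
\sum_i\eta_i^2w_i&\le\varepsilon|L|+2\varepsilon^4W+2\zeta^2n\le9\sqrt\varepsilon\,\zeta n.
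\end{aligned}
\end{equation}

Let $p_i:=\kappa_*+\eta_i\in[0,1)$. Write $\chi_p(z):=1_{\{|z|>\theta(p)\}}$ and $f_p(z):=z\chi_p(z)$, so that $\chi_0=f_0=0$. With $\gamma$ as in Lemma~\ref{lem:sphere}, define
\[
x_i:=\sigma_if_{p_i}(u_i^T\gamma).
\]
We also introduce the nonnegative quantities
\[
\cE_3:=a\zeta n,\qquad\cE_4:=\sum_{i,j\in H}\sigma_i^2\sigma_j^2\rho_{ij}^4,\qquad
\cE:=\cE_1+\cE_2+\cE_3+\cE_4.
\]

{\it Step 2: an upper bound on $\E\,x^TAx$.} The function $f_p$ is odd, and $\hat f_p(1)=\E f_p(\xi)^2=\phi(p)$. Since $\phi(\kappa_*)=1/\nu$,
\[
v:=\sum_{l\ge3}\hat f_{\kappa_*}(l)^2=\frac1\nu-\frac1{\nu^2}=\frac\omega{\nu^2}.
\]
Define
\[
\beta_{ij}:=\frac1v\sum_{l\ge3,\ l\text{ odd}}\hat f_{p_i}(l)\hat f_{p_j}(l)\rho_{ij}^{l-3}.
\]
If $p_i$ and $p_j$ were both $\kappa_*$, this would lie between $\hat f_{\kappa_*}(3)^2/v$ and $1$. The lower value is positive, because $\int_\theta^\infty(z^4-3z^2)e^{-z^2/2}dz=\theta^3e^{-\theta^2/2}$. The map $p\mapsto f_p$ is continuous in Gaussian $L^2$. Hence, by the Cauchy--Schwarz inequality, $c\le\beta_{ij}\le21/20$ for all $i,j\in H$ when $\varepsilon$ is small. For all other pairs, $\beta_{ij}=0$.

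Let $D:=\diag(\phi(p_i))$. Lemma~\ref{lem:sphere}(i) gives $\E\|x\|^2=\tr(DN)+O(1)$ and
\[
\E x_ix_j=(DND)_{ij}+v\beta_{ij}\sigma_i\sigma_j\rho_{ij}^3+O(|N_{ij}|/m).
\]
We have $\|N\|_F^2\le49m$. Also $\|Q\|_F^2\le16m\cE_2$, because $q^2\le2(1+q)\psi(q)$ for $q\ge0$, and $q_l\le\tr(Q)=\tr(N)\le7m$. Therefore $\sum_{i,j}|Q_{ij}-N_{ij}||N_{ij}|/m=O(1+\sqrt{\cE_2})$. By Lemma~\ref{lem:cubic},
\begin{equation}\label{eq:split}
\E\,x^TAx\le\tr(DN)+\tr\big((Q-N)DND\big)+\frac v2\cE_1+\frac{77v}{80}\cE_2-c\,\cE_4+C(1+\sqrt{\cE_2}).
\end{equation}

Write $D=\nu^{-1}I+\Delta$ and $\Gamma:=\sum_i\Delta_{ii}^2\sigma_i^2$. As $NQ=0$, the two traces in \eqref{eq:split} add up to
\[
-\frac v\omega\sum_j\nu_j(\nu_j-\nu)-\tr(\Delta N)-\frac2\nu\tr\big(\Delta N(N-\nu I)\big)+\tr\big((Q-N)\Delta N\Delta\big).
\]
The first term is bounded by \eqref{eq:tangent}. The last is at most $\|N\|\tr(\Delta Q\Delta)\le7\Gamma$. The third is at most
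\[
2\|\Delta N^{1/2}\|_F\,\|N^{1/2}(N-\nu I)\|_F\le2\sqrt{7\Gamma\cE_1}\le v\cE_1+7\Gamma/v.
\]
Since $\phi$ is bounded, and smooth near $\kappa_*$, we have $\Delta_{ii}=\theta(\kappa_*)^2\eta_i+O(\eta_i^2)$ for every $i$. Thus \eqref{eq:eta} gives
\[
-\tr(\Delta N)+(7+7/v)\Gamma\le-\tfrac12\theta(\kappa_*)^2\cE_3+C\sqrt\varepsilon\,\cE_3\le-c\,\cE_3
\]
for small $\varepsilon$. Fix $\varepsilon$ so that all the preceding estimates hold. After substitution in \eqref{eq:split}, the coefficients of $\cE_1$ and $\cE_2$ are $-3v/2$ and $-3v/80$. Consequently,
\begin{equation}\label{eq:upper}
\E\,x^TAx\le-v\log|\det(A)|-c\,\cE+C(1+\sqrt{\cE}).
\end{equation}

{\it Step 3: the size of the support.} The vector $x$ has $X:=\sum_{i\in H}\chi_{p_i}(u_i^T\gamma)$ nonzero entries. By Lemma~\ref{lem:sphere}(i) with $g=1$, and by \eqref{eq:eta},
\[
\E X\le\kappa_*n+Cn/m\le k+C/a.
\]
Put $b_i:=\hat\chi_{p_i}(2)$ and $b:=\hat\chi_{\kappa_*}(2)$. We have $\sigma_i^2\ge\varepsilon a$ on $H$, and $an/m\le7$. So Lemma~\ref{lem:sphere}(ii) gives
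\[
a^2\Var X\le a^2\sum_{i,j}b_ib_j(\rho_{ij}^2-1/m)+C(\cE_4+1).
\]
The first term on the right equals $\|Y\|_F^2-\tr(Y)^2/m$, where $Y:=a\sum_ib_iu_iu_i^T$. This is the squared distance from $Y$ to the scalar matrices, and so it is at most $\|Y-b\nu I\|_F^2$.

Write $ab_i=b\sigma_i^2+y_i\sigma_i$, with $y_i:=-b\sigma_i$ on $L$ and $y_i:=\sqrt{a/w_i}\,(b_i-bw_i)$ on $H$. The function $p\mapsto\hat\chi_p(2)$ is bounded, and smooth near $\kappa_*$, so $|b_i-bw_i|\le C(|\eta_i|+|w_i-1|)$. By \eqref{eq:eta} and the definition of $\zeta$,
\[
\sum_iy_i^2\le Ca\Big(|L|+W+\varepsilon^{-2}\sum_i\eta_i^2w_i\Big)\le C\cE_3.
\]
Since $Y-b\nu I=b(\Lambda-\nu I)+\sum_iy_i\sigma_iu_iu_i^T$, inequality \eqref{eq:schur} yields
\[
\|Y-b\nu I\|_F^2\le2b^2\cE_1+14\sum_iy_i^2\le C\cE.
\]
Hence $a^2\Var X\le C(1+\cE)$, and
\[
a\,\E(X-k)_+\le a(\E X-k)_++a\sqrt{\Var X}\le C(1+\sqrt{\cE}).
\]

{\it Step 4: conclusion.} We always have $\|x\|^2\le\gamma^T\Lambda\gamma\le7m$, and $7m/(k-1)\le Ca$. Lemma~\ref{lem:sparse} and Step 3 give
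\[
\E\,x^TAx\ge-\frac{7m}{k-1}\E(X-k)_+\ge-C(1+\sqrt{\cE}).
\]
Comparing with \eqref{eq:upper}, we obtain
\[
v\log|\det(A)|\le-c\,\cE+C(1+\sqrt{\cE}).
\]
The right side is bounded above, over all $\cE\ge0$, by an absolute constant.
\end{proof}

\section{Sharpness of the Threshold}

The matrices below are built from projections onto random subspaces. Locally PSD matrices of this kind appear in \cite{BDMS}, where they come from restricted isometries, and those with two distinct eigenvalues are studied in \cite{A1,A2}. The upper bound adapts the idea of reducing correlations by conditioning \cite{BRS}.

We use two standard consequences of Gaussian comparison \cite{Gordon,Ver}. Let $Y$ be an $n\times m$ matrix, with $m\le n$, and $g\in\R^n$ a vector, both with independent standard normal entries. For any norm $\|\cdot\|_*\le\|\cdot\|$ on $\R^n$,
\begin{equation}\label{eq:gordon}
\E\max_{\|u\|=1}\|Yu\|_*\le\E\|g\|_*+\sqrt m,\qquad
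\E\min_{\|u\|=1}\|Yu\|\ge\sqrt n-\sqrt m.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
{\it Step 1: exponential growth.} Let $\|y\|_*^2$ be the sum of the $k$ largest $y_i^2$. With $\theta=\theta(\kappa)$, we have $\|y\|_*^2\le\kappa n\theta^2+\sum_i(y_i^2-\theta^2)_+$. Hence $\E\|g\|_*^2\le n\phi(\kappa)$. Since $\phi(\kappa)<1/(1+\omega)$, there are $t>\omega$ and $\mu\in(0,1)$, depending only on $\kappa$, such that
\[
\sqrt{1+t}\,\big(\sqrt{\phi(\kappa)}+\sqrt\mu\big)<1-\sqrt\mu.
\]
Let $m$ be the largest odd integer not exceeding $\mu n$. By \eqref{eq:gordon}, some $Y$ of rank $m$ satisfies
\[
\sqrt{1+t}\,\max_{\|u\|=1}\|Yu\|_*\le\min_{\|u\|=1}\|Yu\|.
\]
Thus $\|y\|_*^2\le\|y\|^2/(1+t)$ on the range of $Y$. The orthogonal projection $P$ onto this range therefore satisfies $\|P[\alpha]\|\le1/(1+t)$ whenever $|\alpha|=k$.

It follows that $A:=I-(1+t)P$ lies in $S^+_{n,k}$. We have $\det(A)=-t^m$ and
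\[
a_{11}\cdots a_{nn}\le e^{\tr(A)-n}=e^{-(1+t)m}.
\]
Hence $K_{n,k}\ge e^{mh(t)}$, where $h(t)>0$. This proves the lower bound as long as $n/k$ does not exceed a fixed constant.

{\it Step 2: large values of $n/k$.} Now let $P$ project onto a uniformly random subspace of odd dimension $m$, with $|m-n/2|\le1$, and put $U:=I-2P$. For a fixed unit vector $y$, the variable $y^TUy$ is distributed as a $2$-Lipschitz function of a uniform point on the unit sphere. Its mean has absolute value at most $2/n$. Concentration on the sphere \cite{Ver} gives
\[
\PP(|y^TUy|>\varepsilon/2)\le2e^{-c_0n\varepsilon^2}\qquad\text{for }\varepsilon\ge8/n,
\]
with $c_0>0$ absolute.

The unit sphere of each coordinate subspace of dimension $k$ has a $\frac14$-net with at most $9^k$ points. The norm of the corresponding submatrix $U[\alpha]$ is at most twice the maximum of $|y^TUy|$ on this net. Altogether there are at most $(9en/k)^k$ points. Take $\varepsilon:=C_0\sqrt{(k/n)\log(n/k)}$ with $C_0$ a large absolute constant. By the union bound, some $U$ has $\|U[\alpha]\|\le\varepsilon$ for all $|\alpha|=k$.

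Then $A:=I+U/\varepsilon$ lies in $S^+_{n,k}$, and $a_{ii}\le2$. If $n/k$ exceeds a large absolute constant, then $\varepsilon\le1/2$. In that case $A$ has $m$ negative eigenvalues, and all its eigenvalues have modulus at least $1/(2\varepsilon)$. Therefore
\[
K_{n,k}\ge(4\varepsilon)^{-n}\ge(n/k)^{n/4}.
\]

{\it Step 3: the upper bound.} Let $A_0\in S^+_{n,k}$ be nonsingular with unit diagonal. For $j=0,\dots,k-2$, write $A_j=(b_{il})$, choose $i$ maximizing $\sum_lb_{il}^2/b_{ii}$, and let $A_{j+1}$ be the Schur complement of $b_{ii}$ in $A_j$. By induction, $A_j$ is nonsingular and $(k-j)$-locally PSD, with diagonal entries at most $1$. In particular, all pivots lie in $(0,1]$, and $\tr(A_{k-1})\ge0$. The choice of pivot gives
\[
\tr(A_j)-\tr(A_{j+1})=\sum_l\frac{b_{il}^2}{b_{ii}}\ge\frac{\|A_j\|_F^2}{\tr(A_j)}\ge\frac{\|A_j\|_F^2}n.
\]
These $k-1$ differences sum to at most $n$, so $\|A_j\|_F^2\le n^2/(k-1)$ for some $j$. Put $p:=n-j$. The arithmetic--geometric mean inequality for the squared eigenvalues of $A_j$ gives
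\[
|\det(A_0)|\le|\det(A_j)|\le\left(\frac{n^2}{(k-1)p}\right)^{p/2}\le\left(\frac n{k-1}\right)^{n/2}.
\]
The last inequality holds because $n/(k-1)>e$, so the preceding expression increases with $p$ on $(0,n]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A1} J. Acevedo, G. Blekherman, S. Debus, S. Lee and C. Riener, Eigenvalues of locally positive semidefinite matrices: Non-convexity and geometry, arXiv:2608.15444.

\bibitem{A2} J. Acevedo, G. Blekherman, S. Debus, S. Lee and C. Riener, Eigenvalues of locally positive semidefinite matrices: Frames, Grassmannians, graphs, and the GTZ conjecture, arXiv:2612.26932.

\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, \emph{Proc. FOCS}, 2011.

\bibitem{BDMS} G. Blekherman, S. S. Dey, M. Molinaro and S. Sun, Sparse PSD approximation of the PSD cone, \emph{Math. Program.} 191 (2022); arXiv:2002.02988.

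\bibitem{BDSS} G. Blekherman, S. S. Dey, K. Shu and S. Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, \emph{SIAM J. Optim.} 32 (2022); arXiv:2012.04031.

\bibitem{DLT} N. Duffield, C. Lund and M. Thorup, Priority sampling for estimation of arbitrary subset sums, \emph{J. ACM} 54 (2007).

\bibitem{FMS} S. Fallat, S. Mondal and H. Sendov, Determinant bounds for $(n-1)$-locally positive semidefinite matrices, arXiv:2605.08101.

\bibitem{Gordon} Y. Gordon, Some inequalities for Gaussian processes and applications, \emph{Israel J. Math.} 50 (1985), 265--289.

\bibitem{Hoe} W. Hoeffding, On the distribution of the number of successes in independent trials, \emph{Ann. Math. Statist.} 27 (1956), 713--721.

\bibitem{JMPP} N. Johnston, S. Moein, R. Pereira and S. Plosker, Absolutely $k$-incoherent quantum states and spectral inequalities for factor width of a matrix, arXiv:2205.05110.

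\bibitem{Rietz} R. E. Rietz, A proof of the Grothendieck inequality, \emph{Israel J. Math.} 19 (1974), 271--276.

\bibitem{SP} D. Song and P. A. Parrilo, On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones, arXiv:2105.02080.

\bibitem{Sz} M. Szegedy, The DLT priority sampling is essentially optimal, \emph{Proc. STOC}, 2006.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
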